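# Online Learnability via a Perturbed Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the results of Rakhlin, Sridharan and Tewari that bound minimax regret by sequential Rademacher complexity and characterize online learnability in the supervised setting. We give a short, self-contained proof, with the same or better constants. The usual route to the regret bound passes through the minimax theorem, a dual game and a symmetrization argument. We replace all three by one convexity inequality, which shows that following the leader perturbed along a worst-case tree already attains the bound. No topological assumptions are needed for it.

## 1. Introduction

This paper concerns the reason why sequential Rademacher complexity controls regret. Let $\mathcal F$ and $\mathcal Z$ be nonempty sets and let $\ell:\mathcal F\times\mathcal Z\to\mathbb R$ be a loss. In each of $T$ rounds a learner announces a distribution $q_t$ on $\mathcal F$, an adversary replies with $z_t\in\mathcal Z$, and a decision $f_t\sim q_t$ is drawn. The learner wants to keep small the *regret*
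$$\sum_{t=1}^T\ell(f_t,z_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f,z_t).$$

One of the oldest methods for this game is to perturb the past losses at random and play the resulting leader (Hannan, 1957; Kalai and Vempala, 2005). For binary classification, Littlestone (1988) and Ben-David et al. (2009) determined which classes can be learned. Building on Abernethy et al. (2009), Rakhlin et al. (2010, 2015a) bounded the value of the general game by twice the sequential Rademacher complexity and characterized the learnable real-valued classes. Their proof exchanges the players in every round, passes to a martingale, and symmetrizes it with a tangent sequence. These steps are repeated for supervised learning, and further estimates are imported from a companion paper (Rakhlin et al., 2015b).

The closest work to ours is that of Rakhlin et al. (2012). They recast the argument as a one-round inequality for a potential, and in their Section 7.4 they give a randomized method that walks down a worst-case tree. Their proof of the one-round inequality still uses the minimax theorem and symmetrization. When there are only two outcomes, one can avoid both by equalizing the two cases (see Cesa-Bianchi and Lugosi, 2006, Chapter 8), but this does not treat a general set $\mathcal Z$.

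Our aim is to remove these steps. We keep the potential of Rakhlin et al. (2012) and observe that the law of the perturbed leader is an approximate subgradient of it. Adding the subgradient inequality to midpoint convexity gives the one-round inequality (Lemma 6). The regret bound, its supervised version and the martingale bound all follow from this lemma, which is, to our knowledge, new. Its ingredients have precedents. Abernethy et al. (2014) view perturbed leaders as gradients of potentials, Foster et al. (2017) predict with derivatives of Burkholder functions, and Rakhlin and Sridharan (2017) derive martingale bounds from pathwise inequalities.

The characterization of learnability needs three more estimates. These rest on known ideas, credited in Section 3, and we prove them in full. Theorems 7, 8 and 10 and Proposition 9 carry the same numbers as in Rakhlin et al. (2015a). All proofs are in Appendix B.

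## 2. Minimax Value and Learnability

Write $\ell_z=\ell(\cdot,z)$ and $q(h)=\mathbb E_{f\sim q}h(f)$. The learner chooses from a convex set $\mathcal Q$ of distributions that contains the finitely supported ones and makes the losses integrable. The draw $f_t$ enters the regret only through one additive term, so the minimax value is
$$\mathcal V_T(\mathcal F)=\inf_{q_1}\sup_{z_1}\cdots\inf_{q_T}\sup_{z_T}\left[\sum_{t=1}^Tq_t(\ell_{z_t})-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f,z_t)\right].\tag{1}$$

In the *supervised* game, $\mathcal F\subseteq[-1,1]^{\mathcal X}$. The learner sees $x_t$, chooses a distribution $q_t$ for a prediction $\hat y_t\in[-1,1]$, and then sees $y_t\in[-1,1]$. The value is
$$\mathcal V^S_T(\mathcal F)=\sup_{x_1}\inf_{q_1}\sup_{y_1}\mathbb E_{\hat y_1}\cdots\sup_{x_T}\inf_{q_T}\sup_{y_T}\mathbb E_{\hat y_T}\left[\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f(x_t),y_t)\right].$$

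**Definition 1.** The class $\mathcal F$ is *online learnable* in the supervised setting if $\limsup_{T\to\infty}\mathcal V_T^S(\mathcal F)/T\le0$.

## 3. Sequential Complexities

An $\mathcal X$-valued *tree* $\mathbf x$ of depth $T$ is a sequence of maps $\mathbf x_t:\{\pm1\}^{t-1}\to\mathcal X$. For a path $\epsilon\in\{\pm1\}^T$ we abbreviate $\mathbf x_t(\epsilon_1,\dots,\epsilon_{t-1})$ to $\mathbf x_t(\epsilon)$. Under an expectation, $\epsilon$ is uniform. The *sequential Rademacher complexity* of a nonempty class $\mathcal F\subseteq\mathbb R^{\mathcal X}$ is
$$\mathfrak R_T(\mathcal F)=\sup_{\mathbf x}\mathbb E\sup_{f\in\mathcal F}\frac1T\sum_{t=1}^T\epsilon_tf(\mathbf x_t(\epsilon)).$$

For the rest of this section, $\mathcal F\subseteq[-1,1]^{\mathcal X}$. A set $V$ of real-valued trees is a *$\delta$-cover* of $\mathcal F$ on $\mathbf x$ if, for every $f\in\mathcal F$ and every path $\epsilon$, some $\mathbf v\in V$ satisfies
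$$\sum_{t=1}^T\big(f(\mathbf x_t(\epsilon))-\mathbf v_t(\epsilon)\big)^2\le T\delta^2.$$
Let $\mathcal N_2(\delta,\mathcal F,\mathbf x)$ be the least size of such a cover. Requiring each difference to be at most $\delta$ in absolute value defines $\mathcal N_\infty\ge\mathcal N_2$. The *integrated complexity* is
$$\mathfrak D_T(\mathcal F)=\sup_{\mathbf x}\inf_{0<\alpha\le1}\left\{4\alpha+\frac{12}{\sqrt T}\int_\alpha^1\sqrt{\log\mathcal N_2(\delta,\mathcal F,\mathbf x)}\,d\delta\right\}.$$

**Lemma 2.** $\mathfrak R_T(\mathcal F)\le\mathfrak D_T(\mathcal F)$.

This is the chaining bound of Dudley (1967), in the sequential form of Rakhlin et al. (2015b). We keep the quadratic term in the exponent, as in Rakhlin and Sridharan (2014), so the links of the chain need no pruning.

A tree $\mathbf x$ of depth $d$ is *$\alpha$-shattered* by $\mathcal F$ if there is a real-valued tree $\mathbf s$ such that each path $\epsilon$ has some $f\in\mathcal F$ with
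$$\epsilon_t\big(f(\mathbf x_t(\epsilon))-\mathbf s_t(\epsilon)\big)\ge\alpha/2\qquad\text{for all }t\le d.$$
The *fat-shattering dimension* $\mathrm{fat}_\alpha=\mathrm{fat}_\alpha(\mathcal F)$ is the supremum of such depths $d\ge0$. The empty class has dimension $-1$.

**Lemma 3.** For every $\alpha>0$ and every tree $\mathbf x$ of depth $T$,
$$\mathcal N_\infty(\alpha/2,\mathcal F,\mathbf x)\le(2T+1)^{\mathrm{fat}_\alpha}.$$

The proof records the times and directions of corrections to a prediction. This encoding is the one used by Shao and Tao (2026, Section 2.1), and it descends from Ben-David et al. (2009) and Rakhlin et al. (2010). We choose the prediction by a connectedness argument, which gives radius $\alpha/2$ in place of $\alpha$.

**Lemma 4.** For every $\alpha>0$,
$$\mathfrak R_T(\mathcal F)\ge\alpha\sqrt{\frac{\min\{\mathrm{fat}_\alpha,T\}}{24\,T}}.$$

This follows from the blocking argument of Ben-David et al. (2009) and Rakhlin et al. (2015b).

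## 4. Structural Properties of the Potential

Return to the general game, and let $\ell(\mathcal F)=\{\ell(f,\cdot):f\in\mathcal F\}$. Suppose in this section that $\mathfrak R_T(\ell(\mathcal F))<\infty$. Constant trees then show that the oscillations $\sup\ell_z-\inf\ell_z$ have a common finite bound $c$.

For $n\ge0$ and a bounded function $S:\mathcal F\to\mathbb R$, define, following Rakhlin et al. (2012),
$$\Phi_n(S)=\sup_{\mathbf z}\mathbb E\sup_{f\in\mathcal F}\left\{S(f)+2\sum_{t=1}^n\epsilon_t\,\ell(f,\mathbf z_t(\epsilon))\right\},$$
where $\mathbf z$ ranges over $\mathcal Z$-valued trees of depth $n$. This function is convex in $S$. It lies between $\sup S$ and $\sup S+2nc$, because the sum has mean zero for any fixed $f$. Also
$$\Phi_0(S)=\sup S,\qquad\Phi_T(0)=2T\,\mathfrak R_T(\ell(\mathcal F)).$$
Two more properties come directly from the definition.

**Lemma 5.** Let $S$ be bounded and let $n\ge0$.

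1. If $h=s\ell_z$ with $z\in\mathcal Z$ and $|s|\le1$, then $\Phi_n(S+2h)+\Phi_n(S-2h)\le2\Phi_{n+1}(S)$.
2. For each $\eta>0$ there is a finitely supported distribution $q$ such that $\Phi_n(S+g)\ge\Phi_n(S)+q(g)-\eta$ for every bounded $g$.

The distribution $q$ is the law of a nearly maximizing $f$ on a nearly maximizing tree. We call it the *perturbed leader at $S$*. The next lemma is the main step of the paper.

**Lemma 6.** Let $S$ and $a$ be bounded functions on $\mathcal F$, and let $q$ be given by Lemma 5(2) at $S+2a$. For every $h=s\ell_z$ with $z\in\mathcal Z$ and $|s|\le1$,
$$q(h-a)+\Phi_n(S+a-h)\le\Phi_{n+1}(S)+\eta.$$

The point is that $q$ does not depend on $h$. With $a=0$, the lemma says that the drop in the potential pays for the learner's loss. When $a$ is the mean of a random $h$, the first term averages to zero and the lemma becomes a martingale inequality.

## 5. Main Results

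Define the worst-case martingale deviation
$$\mathfrak M_T=\sup_{\mathbb P}\mathbb E\sup_{f\in\mathcal F}\frac1T\sum_{t=1}^T\Big(\mathbb E[\ell(f,Z_t)\mid Z_{1:t-1}]-\ell(f,Z_t)\Big).$$
Here $\mathbb P$ ranges over the processes $Z_1,\dots,Z_T$, specified by their conditional laws, for which these expectations are defined.

**Theorem 7.** For arbitrary $\mathcal F$, $\mathcal Z$ and $\ell$,
$$\tfrac1T\mathcal V_T(\mathcal F)\le2\,\mathfrak R_T(\ell(\mathcal F))\qquad\text{and}\qquad\mathfrak M_T\le2\,\mathfrak R_T(\ell(\mathcal F)).$$
If $\mathcal Q$ is weakly compact and each map $q\mapsto q(\ell_z)$ is lower semicontinuous, then also $\frac1T\mathcal V_T(\mathcal F)\le\mathfrak M_T$.

The conditions in the last sentence are the standing assumptions of Rakhlin et al. (2015a), so we recover their whole chain $\mathcal V_T/T\le\mathfrak M_T\le2\mathfrak R_T$. The comparison of $\mathcal V_T$ with $\mathfrak M_T$ is a duality statement and can fail without such conditions (Section 6.1). For that comparison we keep the original argument. Nothing else in this paper depends on it.

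### 5.1 Supervised Learning

Averaging the perturbed leader's predictions handles every convex Lipschitz loss.

**Theorem 8.** Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$, and let $\ell(\cdot,y)$ be convex and $L$-Lipschitz for every $y$. Then $\frac1T\mathcal V^S_T(\mathcal F)\le2L\,\mathfrak R_T(\mathcal F)$.

Together with the estimates of Section 3, this ties all the complexities to the value.

**Proposition 9.** For $\mathcal F\subseteq[-1,1]^{\mathcal X}$, the absolute loss $\ell(\hat y,y)=|\hat y-y|$, and every $T\ge1$,
$$\begin{aligned}
\frac1{\sqrt{24}}\sup_{\alpha>0}\alpha\sqrt{\frac{\min\{\mathrm{fat}_\alpha,T\}}T}
&\le\mathfrak R_T(\mathcal F)\le\frac1T\mathcal V_T^S(\mathcal F)\le2\mathfrak R_T(\mathcal F)\le2\mathfrak D_T(\mathcal F)\\
&\le2\inf_{0<\alpha\le1}\left\{4\alpha+\frac{12}{\sqrt T}\int_\alpha^1\sqrt{\mathrm{fat}_{2\beta}\log(2T+1)}\,d\beta\right\}.
\end{aligned}$$

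The original statement has the smaller constant $1/\sqrt{32}$ on the left and the larger quantity $\mathrm{fat}_\beta\log(2eT/\beta)$ under the last root. The characterization of learnability follows.

**Theorem 10.** For $\mathcal F\subseteq[-1,1]^{\mathcal X}$, the following are equivalent:

1. $\mathcal F$ is online learnable with the absolute loss.
2. $\mathfrak R_T(\mathcal F)\to0$ as $T\to\infty$.
3. $\mathrm{fat}_\alpha(\mathcal F)<\infty$ for every $\alpha>0$.

Moreover, for every such class, learnable or not, and every $T\ge1$,
$$\mathfrak R_T(\mathcal F)\le\tfrac1T\mathcal V^S_T(\mathcal F)\le2\,\mathfrak D_T(\mathcal F)\le30\log^{3/2}(2T+1)\,\mathfrak R_T(\mathcal F).$$

## 6. Examples

### 6.1 Naming the Larger Number

Take $\mathcal F=\mathcal Z=\mathbb N$ and $\ell(f,z)=\mathbf 1\{f\le z\}$. This is the standard game in which the minimax theorem fails (see Hanneke et al., 2021). The adversary can push each $q_t(\ell_{z_t})$ arbitrarily close to $1$, while a large enough $f$ has no loss. Hence $\mathcal V_T=T$.

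Losses in $[0,1]$ always give $\mathfrak R_T(\ell(\mathcal F))\le1/2$. So the first bound of Theorem 7 is an equality here, and its constant cannot be lowered. On the other hand, $\mathfrak M_1=\sup\mathbb P(Z'>Z)\le1/2$, where $Z'$ is an independent copy of $Z$. Thus $\mathcal V_1>\mathfrak M_1$, and the route through $\mathfrak M_T$ cannot give the regret bound for all games.

### 6.2 Proper Classification

Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$, with labels $y\in\{\pm1\}$ and zero-one loss $(1-yf(x))/2$. Apply inequality (4) of Appendix B to the functions $f\mapsto f(x)$, with $s_t=-y_t$. It shows that a learner who must draw $f_t\in\mathcal F$ before seeing $x_t$ has minimax regret at most $T\mathfrak R_T(\mathcal F)$. Random labels force minimax regret at least $T\mathfrak R_T(\mathcal F)/2$ even on an unrestricted learner. For every class, therefore, properness costs at most a factor of two.

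## 7. Discussion

The bound by sequential Rademacher complexity can be proved entirely on the learner's side of the game. A worst-case tree supplies the perturbation, and the leader under that perturbation supplies the strategy. Finding such a tree may be hard, and we make no claim of computational efficiency. We have also not tried to remove the logarithm in Proposition 9. This can be done by longer arguments based on fractional covers (Alon et al., 2021; Block et al., 2021), and Theorem 7 turns any such complexity bound into a regret bound.

## Appendix A. A Minimax Theorem

This appendix is used only for the last sentence of Theorem 7.

**Theorem 11** (Fan, 1953). Let $A$ and $B$ be nonempty convex sets, with $A$ compact Hausdorff. If $g:A\times B\to\mathbb R$ is affine in each variable and lower semicontinuous in the first, then $\inf_A\sup_Bg=\sup_B\inf_Ag$.

Under the conditions in Theorem 7, take $A=\mathcal Q$ and let $B$ consist of the finitely supported distributions $p$ on $\mathcal Z$. For every real-valued $\xi$ on $\mathcal Z$ we get
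$$\inf_q\sup_z\,[q(\ell_z)+\xi(z)]=\sup_p\left[\inf_f\mathbb E_{z\sim p}\ell(f,z)+\mathbb E_{z\sim p}\xi(z)\right].\tag{2}$$
The same conditions make each $\ell_z$ bounded below. So (2) also holds when $\xi$ takes the value $+\infty$, both sides then being $+\infty$, and no inner value in (1) is $-\infty$.

## Appendix B. Proofs

**Proof of Lemma 2.** For a real-valued tree $\mathbf w$, write $\langle\epsilon,\mathbf w\rangle=\sum_t\epsilon_t\mathbf w_t(\epsilon)$ and $\|\mathbf w\|_\epsilon^2=\sum_t\mathbf w_t(\epsilon)^2$. Averaging over $\epsilon_T,\dots,\epsilon_1$ in turn and using $\cosh u\le e^{u^2/2}$ gives
$$\mathbb E\exp\big(\lambda\langle\epsilon,\mathbf w\rangle-\lambda^2\|\mathbf w\|^2_\epsilon/2\big)\le1.$$
Suppose that each path selects a tree $\mathbf w^\epsilon$ from a fixed set of $N$ trees, with $\|\mathbf w^\epsilon\|_\epsilon\le r$. Jensen's inequality and a sum over the set give $\exp(\lambda\mathbb E\langle\epsilon,\mathbf w^\epsilon\rangle-\lambda^2r^2/2)\le N$. Optimizing over $\lambda>0$,
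$$\mathbb E\langle\epsilon,\mathbf w^\epsilon\rangle\le r\sqrt{2\log N}.\tag{3}$$

Fix $\mathbf x$ and $\alpha\in(0,1]$. Put $\delta_j=2^{-j}$, and let $m\ge0$ be least with $\delta_m\le4\alpha$. Let $V_j$ be a smallest $\delta_j$-cover, of size $N_j$, with $V_0=\{0\}$. On each path choose any $f\in\mathcal F$ and its approximations $\mathbf v^j\in V_j$, and write
$$f\circ\mathbf x=(f\circ\mathbf x-\mathbf v^m)+\sum_{j=1}^m(\mathbf v^j-\mathbf v^{j-1}).$$
By Cauchy–Schwarz, the first term contributes at most $4\alpha T$ to $\mathbb E\langle\epsilon,f\circ\mathbf x\rangle$. The $j$th difference is one of at most $N_j^2$ trees, and its norm on the path is at most $3\delta_j\sqrt T$. By (3) it contributes at most
$$6\delta_j\sqrt{T\log N_j}\le12\sqrt T\int_{\delta_{j+1}}^{\delta_j}\sqrt{\log\mathcal N_2(\delta,\mathcal F,\mathbf x)}\,d\delta.$$
Sum over $j$, noting that $\delta_{m+1}>\alpha$ if $m\ge1$, and divide by $T$. ∎

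**Proof of Lemma 3.** Assume $d=\mathrm{fat}_\alpha(\mathcal F)<\infty$. For nonempty $\mathcal G\subseteq\mathcal F$ and a point $x$, put
$$\mathcal G^\pm(s)=\{f\in\mathcal G:\pm(f(x)-s)>\alpha/2\},\qquad I_\pm=\{s\in\mathbb R:\mathrm{fat}_\alpha(\mathcal G^\pm(s))=\mathrm{fat}_\alpha(\mathcal G)\}.$$
The sets $I_\pm$ are open, because shattering a tree takes only finitely many functions. They are disjoint, because otherwise two shattered trees could be joined under the root $x$, with witness $s$, into a deeper one. Neither is all of $\mathbb R$, because $\mathcal G^\pm(\pm1)$ is empty. Since $\mathbb R$ is connected, some point $s(\mathcal G,x)$ lies in neither. Set $s(\varnothing,x)=0$.

Consider a word over $\{+,-,0\}$ that has $T$ zeros and ends in a zero. It defines a tree $\mathbf v$ as follows. Along a path $\epsilon$, start with $\mathcal G=\mathcal F$ and $t=1$, and read the letters in order. At each letter let $x=\mathbf x_t(\epsilon)$ and $s=s(\mathcal G,x)$.

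- On the letter $\pm$, replace $\mathcal G$ by $\mathcal G^\pm(s)$.
- On the letter $0$, set $\mathbf v_t(\epsilon)=s$ and increase $t$ by one.

The value $\mathbf v_t(\epsilon)$ depends only on $\epsilon_1,\dots,\epsilon_{t-1}$, as required.

Given $f$ and $\epsilon$, build a word by writing $0$ when $|f(x)-s|\le\alpha/2$, and the sign of $f(x)-s$ otherwise. Each sign keeps $f$ in $\mathcal G$ and lowers the dimension of $\mathcal G$, so there are at most $d$ signs. The resulting tree is within $\alpha/2$ of $f$ along $\epsilon$. Such a word is determined by its list of at most $d$ pairs (round, sign). Padding with blanks shows that there are at most $(2T+1)^d$ lists. ∎

**Proof of Lemma 4.** Let $d=\min\{\mathrm{fat}_\alpha,T\}$, which we may assume is positive, and let $k=\lfloor T/d\rfloor\ge T/(2d)$. Walk down an $\alpha$-shattered tree of depth $d$, spending $k$ rounds at each node. Leave the $i$th node in the direction of the sign of $B_i$, the sum of its $k$ random signs, with ties going to $+1$. Label any remaining rounds arbitrarily. This defines a tree of depth $T$.

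Let $x_i$ and $s_i$ be the point and witness at the $i$th node, and let $f$ realize the path of the walk. The remaining rounds contribute zero in expectation, since their signs are independent of $f$. Also $\mathbb E B_is_i=0$. Hence
$$T\mathfrak R_T(\mathcal F)\ge\mathbb E\sum_{i=1}^dB_i(f(x_i)-s_i)\ge\frac{\alpha d}2\,\mathbb E|B_1|.$$
Since $\mathbb EB_1^2=k$ and $\mathbb EB_1^4\le3k^2$, Hölder's inequality gives $\mathbb E|B_1|\ge\sqrt{k/3}\ge\sqrt{T/(6d)}$. ∎

**Proof of Lemma 5.** For part 1 with $s=\pm1$, join any two trees of depth $n$ under the root $z$. The left side is convex in $s$, so the inequality extends to $|s|\le1$.

For part 2, choose a tree $\mathbf z$ and one element $f_\epsilon\in\mathcal F$ for each path such that
$$\mathbb E\left[S(f_\epsilon)+2\sum_{t=1}^n\epsilon_t\,\ell(f_\epsilon,\mathbf z_t(\epsilon))\right]\ge\Phi_n(S)-\eta.$$
Let $q$ be the law of $f_\epsilon$. Use the same $\mathbf z$ and $f_\epsilon$ in the definition of $\Phi_n(S+g)$. ∎

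**Proof of Lemma 6.** Lemma 5(2) with $g=2(h-a)$, and convexity, give respectively
$$\begin{aligned}
2q(h-a)&\le\Phi_n(S+2h)-\Phi_n(S+2a)+\eta,\\
2\Phi_n(S+a-h)&\le\Phi_n(S-2h)+\Phi_n(S+2a).
\end{aligned}$$
Add the two lines and apply Lemma 5(1). ∎

**Proof of Theorem 7.** For the first two bounds we may assume $\mathfrak R_T(\ell(\mathcal F))<\infty$.

*Regret.* For later use, let the adversary play $h_t=s_t\ell_{z_t}$ with any $|s_t|\le1$. Put $S_t=-\sum_{i\le t}h_i$. In round $t$, play the distribution $q_t$ of Lemma 6 for $S=S_{t-1}$, $a=0$ and $n=T-t$. Then
$$q_t(h_t)\le\Phi_{T-t+1}(S_{t-1})-\Phi_{T-t}(S_t)+\eta.$$
Summing over $t$ gives, for every sequence of moves,
$$\sum_{t=1}^Tq_t(h_t)-\inf_{f\in\mathcal F}\sum_{t=1}^Th_t(f)\le2T\,\mathfrak R_T(\ell(\mathcal F))+T\eta.\tag{4}$$
Take all $s_t=1$ and let $\eta\to0$.

*Martingales.* Fix a process. Let $a_t(f)=\mathbb E[\ell(f,Z_t)\mid z_{1:t-1}]$, which has oscillation at most $c$, and now put $S_t=\sum_{i\le t}(a_i-\ell_{z_i})$. We claim that
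$$\mathbb E[\sup S_T\mid z_{1:t}]\le\Phi_{T-t}(S_t).$$
This is an equality for $t=T$. Suppose it holds for $t$, and fix $z_{1:t-1}$. Lemma 6 with $a=a_t$ gives a finitely supported $q$ such that, for every $z_t$,
$$\mathbb E[\sup S_T\mid z_{1:t}]\le\Phi_{T-t+1}(S_{t-1})+\eta-q(\ell_{z_t}-a_t).$$
The last term has mean zero over $z_t$. Averaging and letting $\eta\to0$ proves the claim for $t-1$. The case $t=0$ is the second bound.

*Comparison.* Under the additional conditions, we argue as in Abernethy et al. (2009) and Rakhlin et al. (2015a). Applying (2) to rounds $T,\dots,1$ of (1) gives
$$\mathcal V_T(\mathcal F)=\sup_{\mathbb P}\mathbb E\left[\sum_{t=1}^T\inf_{f'}\mathbb E[\ell(f',Z_t)\mid Z_{1:t-1}]-\inf_f\sum_{t=1}^T\ell(f,Z_t)\right],$$
with the supremum over finitely supported processes. Write the bracket as a supremum over $f$ and take $f'=f$ in each term. The result is at most $T\mathfrak M_T$. ∎

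**Proof of Theorem 8.** Use the strategy of (4) with the functions $f\mapsto f(x)$ in place of the $\ell_z$, and predict $\hat y_t=\mathbb E_{f\sim q_t}f(x_t)$. After seeing $y_t$, choose $|s_t|\le1$ such that $Ls_t$ is a subgradient of $\ell(\cdot,y_t)$ at $\hat y_t$. Set $h_t(f)=s_tf(x_t)$. For every $f$,
$$\ell(\hat y_t,y_t)-\ell(f(x_t),y_t)\le L\big(q_t(h_t)-h_t(f)\big).$$
Sum over $t$, apply (4), and let $\eta\to0$. ∎

**Proof of Proposition 9.** For the second inequality, fix a tree $\mathbf x$ and let the adversary play $x_t=\mathbf x_t(\epsilon)$ and $y_t=\epsilon_t$. Since $|u-\epsilon_t|=1-\epsilon_tu$ for $u\in[-1,1]$, every learner has expected total loss $T$. Its expected regret is therefore $\mathbb E\sup_f\sum_t\epsilon_tf(\mathbf x_t(\epsilon))$. The other four inequalities are, in order, Lemma 4, Theorem 8, Lemma 2, and Lemma 3 at scale $2\beta$. ∎

**Proof of Theorem 10.** Proposition 9 shows that statements 1 and 2 are equivalent. If some $\mathrm{fat}_\alpha$ is infinite, it gives $\mathfrak R_T\ge\alpha/\sqrt{24}$ for all $T$. If all are finite, it gives
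$$\mathfrak R_T\le4\alpha+12\sqrt{\mathrm{fat}_{2\alpha}\log(2T+1)/T}$$
for every $\alpha\in(0,1]$, so $\mathfrak R_T\to0$. Thus statements 2 and 3 are equivalent.

It remains to bound $\mathfrak D_T$. Put $\rho=\sqrt6\,\mathfrak R_T$ and $\Lambda=\log(2T+1)$. Lemma 4 says that $\min\{\mathrm{fat}_{2\delta},T\}\le T\rho^2/\delta^2$. Hence $\mathrm{fat}_{2\delta}\le T\rho^2/\delta^2$ for $\delta>\rho$, and this integer is zero for $\delta>\rho\sqrt T$.

In the last bound of Proposition 9 take $\alpha=\min\{\rho,1\}$, or let $\alpha\to0$ if $\rho=0$. Since the integral of $1/\delta$ over an interval $[u,u\sqrt T]$ is $\frac12\log T$,
$$\mathfrak D_T\le4\rho+6\rho\sqrt\Lambda\,\log T\le6\rho\,\Lambda^{3/2}\le15\,\Lambda^{3/2}\,\mathfrak R_T.$$
The middle step uses $6\sqrt\Lambda\,(\Lambda-\log T)\ge6\log2>4$. ∎
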